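# Exact rates for the bootstrap with exchangeable weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holmes and Reinert bounded the distance between an exchangeably weighted bootstrap empirical measure and a Gaussian measure, uniformly over samples and over smooth functions of any number of linear statistics. Their bound is never of smaller order than $n^{-1/2}$. This paper finds the exact order of that distance for all nonnegative weights whose variance lies between $1-n^{-1/2}$ and a constant, with no further moment conditions. The order can be as small as $1/n$, which half-sampling attains and no such weights improve. For arbitrary exchangeable weights we prove a smaller bound than theirs, using only second derivatives of the test function. An improved bound for their dependency graph bootstrap follows.

## 1. Overview

Let $\xi_n$ be the bootstrap empirical measure with nonnegative exchangeable weights $w_1,\dots,w_n$, and let $G$ be the Gaussian measure with the same covariance. Write $s^2=n^{-1}\sum(w_i-1)^2$, $c^2=Es^2$ and $\lambda_n^2=\operatorname{Var}(s^2)$. The general theorem of Holmes and Reinert [13, Proposition 6.4] states that
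$$
|EH(\xi_n)-EH(G)|\le \frac1{\sqrt n}\Big\{E(w_1^3+3w_1^2)+2\big(E(w_1-1)^4\big)^{1/2}\Big\}+3\lambda_n \tag{1.1}
$$
for all $H$ in a class $\mathcal F$ of cylinder functions with three bounded derivatives. The bound involves neither the sample, nor the number $m$ of statistics on which $H$ depends, nor their covariance matrix. We keep this uniformity and improve (1.1) in three ways.

Theorem 3.3 removes the term $E(w_1^3+3w_1^2)$ and replaces $3\lambda_n$ by at most $\frac12\min(\lambda_n,\lambda_n^2/c^2)$. It needs no bound on first or third derivatives, and no positivity of the weights. Theorem 3.4 shows that on $\mathcal F$ the only term of order $n^{-1/2}$, apart from fluctuations of $s$, comes from skewness. Under a moment condition the remainder is of order $1/n$. Our main result, Theorem 3.8, states that for nonnegative weights with $1-n^{-1/2}\le c^2\le K$ the supremum of the left side of (1.1) has the exact order
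$$
E\Big[(w_1-2)^2\min\Big(1,\frac{w_1}{\sqrt n}\Big)\Big]+\frac{|c^2-1|}{\sqrt n}+E(s-c)^2+\frac1n .
$$

Consistency for exchangeable weights was established in general by Præstgaard and Wellner [16]. The later bounds of Chatterjee [3], Reinert and Röllin [17] and Röllin [18] allow singular covariances, but use three derivatives and give order $n^{-1/2}$ here. Chatterjee and Meckes [5] need two derivatives, at the price of a nonsingular covariance and a bound that grows with $m$. The recent sharp theorems for independent sums over convex sets [14, 19] and rectangles [6] concern different distances, and their bounds also grow with $m$.

The role of the skewness of the weights is known from Edgeworth theory for individual statistics; see Hall and Mammen [12] and Barbe and Bertail [1]. The closest result of order $1/n$ is that of Goldstein and Reinert [10], for a scalar sum under simple random sampling and test functions with four derivatives. For independent sums, Gaunt [9] and Fathi [8] reduce the smoothness required, with bounds that depend on the dimension. Hall and Barbour [11] give two-sided bounds for independent scalar sums. We know of no earlier bound for exchangeable weights that is uniform in $m$ and the covariance and has order $n^{-1/2}$ with two derivatives, or $1/n$ with three.

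The saving of one derivative comes from combining Lindeberg replacement in random order (used, for example, in [20]) with the averaging familiar from Stein kernels [2, 8]. We pass from exchangeable to independent weights in two ways. One uses random swaps to produce conditionally independent signs, as Zhilova [19] does for independent sums. The other uses the quantile coupling, estimated as in del Barrio, Giné and Matrán [7].

Section 2 fixes notation. Section 3 proves the three theorems. Section 4 treats dependency graphs, and Section 5 gives examples.

## 2. Notation

Throughout, $n\ge2$, the sample $x_1,\dots,x_n$ is fixed, and $P_n=n^{-1}\sum\delta_{x_i}$. The letter $C$ denotes absolute constants, and $E[X;A]=E(X\mathbf 1_A)$. For $z\in\mathbb R^n$ we write $|z|$ for the Euclidean norm and $p_r(z)=\sum z_i^r$. We call $z$ *centred* if $p_1(z)=0$.

### 2.1. Exchangeable weights

The vector $(w_1,\dots,w_n)$ is exchangeable, $\sum w_i=n$, and $0<c^2=E(w_1-1)^2<\infty$. Negative weights are allowed unless we say otherwise. Put
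$$
a_i=\frac{w_i-1}{\sqrt n},\qquad \xi_n=\sum_i a_i\delta_{x_i},\qquad s=|a|,\qquad \kappa_n=\frac1n\sum_i(w_i-1)^3 .
$$
We measure the fluctuation of $s$ by
$$
\rho_n=E(s-c)^2=2c(c-Es)\le\min(\lambda_n,\lambda_n^2/c^2).
$$

Let $V,V_1,\dots,V_n$ be i.i.d. with mean 0 and variance 1, and put
$$
\zeta_V=\frac{c}{\sqrt{n-1}}\sum_iV_i(\delta_{x_i}-P_n).
$$
For normal $V$ this is the measure $G$. Its covariance is (6.4) of [13], where it is written $cG_{samp}$; the factor $c$ is to be counted once.

### 2.2. Test functions

We consider
$$
H(\mu)=f(\langle\mu,\phi_1\rangle,\dots,\langle\mu,\phi_m\rangle),\qquad \sup\phi_j-\inf\phi_j\le1. \tag{2.1}
$$
For $J=(j_1,\dots,j_r)\in\{1,\dots,m\}^r$, let $f_J$ be the corresponding partial derivative and let $v^J=v_{j_1}\cdots v_{j_r}$. For $f\in C^r$ put
$$
|f|_r=\sum_J\|f_J\|_\infty .
$$
The class $\mathcal F$ of [13] consists of the functions (2.1), with any $m$, for which $f\in C_b^\infty$, $|f|_1,|f|_2,|f|_3\le1$, and the $\phi_j$ are smooth with $\|\phi_j\|_\infty,\|\phi_j'\|_\infty\le1$. The quantity bounded in (1.1) is
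$$
\Delta_n=\sup_{x_1,\dots,x_n}\ \sup_{H\in\mathcal F}|EH(\xi_n)-EH(G)|.
$$

Define $y_i\in\mathbb R^m$ by $y_{ij}=\phi_j(x_i)-\langle P_n,\phi_j\rangle$. Our upper bounds use only
$$
\sum_iy_i=0,\qquad |y_{ij}-y_{lj}|\le1. \tag{2.2}
$$
Put $\Sigma=(n-1)^{-1}\sum y_iy_i^{\mathsf T}$. Then $|y_{ij}|\le 1$ and
$$
\Sigma_{jj}\le\sigma^2:=\frac n{4(n-1)}\le\frac12,\qquad 
\tau:=\max_{j,k,l}\Big|\frac1n\sum_iy_{ij}y_{ik}y_{il}\Big|\le\frac14 .
$$

### 2.3. Conditioning on the values of the weights

With $\pi$ a uniform random permutation, put
$$
W(z)=\sum_iz_{\pi(i)}y_i,\qquad g(z)=Ef(W(z)),\qquad 
\Gamma_V(t)=Ef\Big(\frac t{\sqrt{n-1}}\sum_iV_iy_i\Big).
$$
We write $\Gamma$ when $V$ is normal. Thus $EH(\xi_n)=Eg(a)$ and $EH(\zeta_V)=\Gamma_V(c)$.

The function $g$ is symmetric, and is unchanged when a constant is added to all coordinates. Its partial derivatives of order $r$ are bounded by $|f|_r$. For centred $z$, the vector $W(z)$ has mean zero and covariance $|z|^2\Sigma$.

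**Lemma 2.1.** *For centred $z$,*
$$
|g(z)-\Gamma_V(|z|)|\le\sigma^2|f|_2|z|^2,\qquad\text{and}\qquad |E\Gamma_V(s)-\Gamma_V(c)|\le\tfrac12|f|_2\,\rho_n .
$$

*Proof.* By Taylor's formula, $g(z)$ and $\Gamma_V(|z|)$ are both within $\frac12\sigma^2|f|_2|z|^2$ of $f(0)$. Next, $\Gamma_V'(0)=0$ and $|\Gamma_V''|\le\sigma^2|f|_2$. Expanding about $c$ bounds the second difference by $\sigma^2|f|_2\{c(c-Es)+\rho_n/2\}=\sigma^2|f|_2\rho_n$. ∎

## 3. Gaussian approximations for the bootstrap empirical measure

Lindeberg's method bounds its Taylor remainders one at a time. In the next lemma they are all evaluated at the same random point, so they can cancel.

**Lemma 3.1.** *Let $r\in\{2,3\}$. Take finitely many variables $X_i$ and pairs $(Y_i,T_i)$, all independent, with $X_i,Y_i\in L^r$ and $T_i\in L^2$. Suppose that*
$$
Eh(X_i)-Eh(Y_i)=E\big[T_ih^{(r)}(Y_i)\big] \tag{3.1}
$$
*for all $h\in C^r(\mathbb R)$ with bounded $r$th derivative. Then, for $v_i\in[-1,1]^m$,*
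$$
\Big|Ef\Big(\sum X_iv_i\Big)-Ef\Big(\sum Y_iv_i\Big)\Big|
\le|f|_r\Big\{\max_J\Big|\sum_iv_i^JET_i\Big|+2\Big(\sum_iET_i^2\Big)^{1/2}\Big\}.
$$

*Proof.* Let $B_i$ be independent Bernoulli($p$) variables, independent of the rest. Put $W_p=\sum\{B_iY_i+(1-B_i)X_i\}v_i$, and let $W_p^i$ omit the $i$th term. The function $Ef(W_p)$ is a polynomial in $p$. For $p>0$, by (3.1),
$$
\begin{aligned}
\frac d{dp}Ef(W_p)&=\sum_iE\big[f(W_p^i+Y_iv_i)-f(W_p^i+X_iv_i)\big]\\
&=-\sum_J\sum_iv_i^JE\big[T_if_J(W_p^i+Y_iv_i)\big]
=-\sum_JE\Big[f_J(W_p)\sum_i\frac{B_iT_i}{p}v_i^J\Big].
\end{aligned}
$$
The last inner sum has mean $\sum v_i^JET_i$ and variance at most $p^{-1}\sum ET_i^2$. Apply the Cauchy–Schwarz inequality and use $\int_0^1p^{-1/2}dp=2$. ∎

**Lemma 3.2.** *Let $\varepsilon_i$ be independent uniform signs, $N_i$ independent standard normals, $\alpha_i\in\mathbb R$ and $v_i\in[-1,1]^m$. Then*
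$$
\Big|Ef\Big(\sum\varepsilon_i\alpha_iv_i\Big)-Ef\Big(\sum N_i\alpha_iv_i\Big)\Big|\le0.7\,|f|_2\Big(\sum\alpha_i^4\Big)^{1/2}.
$$

*Proof.* Taylor's formula gives $Eh(\varepsilon_1)-Eh(N_1)=\int h''k$, where
$$
k(x)=E(\varepsilon_1-|x|)_+-E(N_1-|x|)_+ .
$$
Let $\varphi$ be the normal density. We show that $|k|\le0.35\varphi$.

For $x\ge1$, the ratio $|k(x)|/\varphi(x)=\int_0^\infty ue^{-ux-u^2/2}du$ decreases from $0.344\ldots$. On $[0,1]$ we have $k'(x)=P(N_1>x)-\frac12\le0$, so $k\ge k(1)\ge-0.35\varphi$. On the same interval $0.35\varphi-k$ has second derivative $(0.65+0.35x^2)\varphi>0$. At $0$ it has right derivative zero and value $1.35\varphi(0)-\frac12>0$, so it is positive.

Now apply Lemma 3.1 with $r=2$, $X_i=\alpha_i\varepsilon_i$, $Y_i=\alpha_iN_i$ and $T_i=\alpha_i^2k(N_i)/\varphi(N_i)$. Taking $h(x)=x^2$ in (3.1) shows that $ET_i=0$. ∎

### 3.1. A general theorem: two derivatives suffice

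**Theorem 3.3.** *For every sample and every $H$ of the form (2.1),*
$$
|EH(\xi_n)-EH(G)|\le|f|_2\Big\{\frac2{\sqrt n}\big(E(w_1-1)^4\big)^{1/2}+\frac12\rho_n\Big\}.
$$

**Remark.** One derivative does not suffice even for convergence. Take nonnegative weights with $c$ bounded away from zero, distinct $x_i$, and $2^n$ functions with $\phi_\varepsilon(x_i)=\varepsilon_i/2$, $\varepsilon\in\{\pm1\}^n$. Let $f(u)$ be the distance, in the norm $2^{-n}\sum|u_\varepsilon|$, from $u$ to the set
$$
\Big\{\Big(\tfrac12\sum_i\varepsilon_iz_i\Big)_\varepsilon:\ \min_i z_i\ge-n^{-1/2}\Big\}.
$$
Then $H(\xi_n)=0$. Writing $G=\sum Z_i\delta_{x_i}$, Khinchine's inequality gives $H(G)\ge C^{-1}(\sum(Z_i+n^{-1/2})_-^2)^{1/2}$, whose mean stays away from zero. Mollifications of $f$ approximate it uniformly and have $|f|_1\le1$.

*Proof of Theorem 3.3.* Let $N$ be normal with mean zero and covariance $\Sigma$. For centred $z$ put
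$$
D(z)=\sup_{|f|_2\le1}|Ef(W(z))-Ef(|z|N)|,\qquad C_*=\sup_{z\ne0}\frac{D(z)}{\sqrt{p_4(z)}}.
$$
Since $Ep_4(a)=E(w_1-1)^4/n$, Lemma 2.1 and Jensen's inequality reduce the theorem to $C_*\le2$. Lemma 2.1 also gives $C_*\le\sigma^2\sqrt n<\infty$, which settles $n\le50$. Assume $n>50$, so that $\sigma^2\le0.255$, and let $|f|_2\le1$.

*Pairing.* Take independent uniform permutations $\pi,\pi'$, and put $b_i=z_{\pi(i)}$. For $i\le q=\lfloor n/2\rfloor$ let
$$
\alpha_i=\tfrac12(b_{2i-1}-b_{2i}),\qquad v_i=y_{\pi'(2i-1)}-y_{\pi'(2i)}\in[-1,1]^m .
$$
Form $b'$ from $b$ by replacing both members of each pair by their average, and put $W'=\sum b_i'y_{\pi'(i)}$. Swapping the $i$th pair preserves the law of $b$, fixes $b'$, and changes the sign of $\alpha_i$. Hence
$$
W(z)\overset d=W'+\sum_i\varepsilon_i\alpha_iv_i .
$$
Given $\pi,\pi'$, Lemma 3.2 replaces the last sum by a normal vector with covariance $\widehat\Sigma=\sum\alpha_i^2v_iv_i^{\mathsf T}$. The cost is at most $0.7(\sum\alpha_i^4)^{1/2}$.

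*The covariance.* Since $Ev_iv_i^{\mathsf T}=2\Sigma$, we have $E(\widehat\Sigma\mid\pi)=(|z|^2-|b'|^2)\Sigma$.

Fix $j,l$. The variable $v_{1j}v_{1l}-2\Sigma_{jl}$ is a function $\beta(e)$ of the unordered pair $e=\{\pi'(1),\pi'(2)\}$. It has mean zero and variance at most $Ev_{1j}^2\le2\sigma^2$. From $\mathbf 1(e\cap e'=\emptyset)=1-|e\cap e'|+\mathbf 1(e=e')$ we get
$$
\sum_{e\cap e'=\emptyset}\beta(e)\beta(e')=-\sum_i\Big(\sum_{e\ni i}\beta(e)\Big)^2+\sum_e\beta(e)^2 .
$$
So the covariance between two different pairs is at most $2\sigma^2/\binom{n-2}2$, and
$$
\operatorname{Var}(\widehat\Sigma_{jl}\mid\pi)\le2\sigma^2\Big(1+\frac{q-1}{\binom{n-2}2}\Big)\sum\alpha_i^4\le0.53\sum\alpha_i^4 .
$$
By Gaussian interpolation, changing the covariance of a normal vector from $\Sigma'$ to $\Sigma''$ changes the expectation of $f$ by at most $\frac12\sum\|f_{jl}\|_\infty|\Sigma'_{jl}-\Sigma''_{jl}|$. After averaging over $\pi'$, replacing $\widehat\Sigma$ by $E(\widehat\Sigma\mid\pi)$ therefore costs at most $0.37(\sum\alpha_i^4)^{1/2}$.

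*Recursion.* We have arrived at $W'+(|z|^2-|b'|^2)^{1/2}N$, with $N$ independent of $\pi,\pi'$. Given $\pi$, the vector $W'$ has the law of $W(b')$, and convolution does not increase $|f|_2$. Thus
$$
D(z)\le1.07\Big(E\sum\alpha_i^4\Big)^{1/2}+C_*\big(Ep_4(b')\big)^{1/2}.
$$
Put $m_r=p_r(z)/n$. Because $z$ is centred, $n^{-2}\sum_{i,l}(z_i\pm z_l)^4=2m_4+6m_2^2\le8m_4$. Removing the diagonal terms gives
$$
E(b_1-b_2)^4\le\frac{8nm_4}{n-1},\qquad E(b_1+b_2)^4\le8m_4 .
$$
Hence $E\sum\alpha_i^4\le\sigma^2p_4(z)$ and $Ep_4(b')\le(n-q)m_4\le0.51p_4(z)$. It follows that $C_*\le0.55+0.72\,C_*$, so $C_*\le2$. ∎

### 3.2. Three derivatives: a remainder of order $1/n$

Put
$$
\ell_n=\int_0^\infty3t^2\min\Big\{\sqrt n\,P(|w_1-1|>t),\ \sqrt{P(|w_1-1|>t)}\Big\}dt .
$$
Always $\ell_n/n\le E|w_1-1|^3/\sqrt n$. If a moment of $w_1$ of order greater than six stays bounded, then so does $\ell_n$.

**Theorem 3.4.** *Suppose $EV^6<\infty$. For every sample and every $H$ of the form (2.1),*
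$$
|EH(\xi_n)-EH(\zeta_V)|\le|f|_3\Big\{\frac{\tau}{6\sqrt n}E\big|\kappa_n-s^3EV^3\big|+C\sqrt{EV^6}\,\frac{\ell_n}n\Big\}+\frac12|f|_2\,\rho_n .
$$
*In particular,*
$$
\Delta_n\le \frac{E|\kappa_n|}{24\sqrt n}+\frac{C\ell_n}n+\frac{\rho_n}2 .
$$

The proof uses three lemmas. The first treats independent weights.

**Lemma 3.5.** *Let $(U_i)$ and $(U_i')$ be i.i.d. copies of $U$ and $U'$, which have mean zero, equal variances and finite sixth moments. Then*
$$
\Big|Ef\Big(\sum U_iy_i\Big)-Ef\Big(\sum U_i'y_i\Big)\Big|\le|f|_3\Big\{\frac{n\tau}6|EU^3-EU'^3|+C\sqrt{n(EU^6+EU'^6)}\Big\}.
$$

*Proof.* Let $R$ be uniform on $I=[-\alpha,\beta]$, where $\alpha,\beta>0$ satisfy $\beta-\alpha=\sqrt3-1$ and $\alpha\beta=2\sqrt3-1$. Then $[-1,1]\subset I\subset[-2,2]$ and $ER^2=ER^3=1$. Let $\chi$ be Bernoulli($\frac12$), with $U,U',R,\chi$ independent. Put
$$
B=\chi U+(1-\chi)U',\qquad Y=RB .
$$
The first two moments of $Y$ agree with those of $U$, and $EY^3=(EU^3+EU'^3)/2$.

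Let $h_2$ be the quadratic Taylor polynomial of $h$ at 0. For $u\in I$ and real $b$,
$$
h(ub)-h_2(ub)=\frac{b^3}2\int_0^u(u-t)^2h'''(tb)\,dt=b^3E\big[q_u(R)h'''(Rb)\big].
$$
Here $q_u(t)=\frac12|I|(u-t)^2\operatorname{sgn}u$ for $t$ between $0$ and $u$, and $q_u(t)=0$ otherwise. Thus $|q_u|\le8$. Let $\bar q$ be the average of $q_u$ over $u\in I$. Since $Eh_2(U)=Eh_2(Y)$,
$$
Eh(U)-Eh(Y)=E[Th'''(Y)],\qquad T=B^3\{2\chi q_1(R)-\bar q(R)\}.
$$
We have $ET^2\le CEB^6$, and $h(x)=x^3$ gives $ET=(EU^3-EU'^3)/12$. Apply Lemma 3.1 with $r=3$ to compare $U$ with $Y$, and in the same way $U'$ with $Y$. ∎

**Lemma 3.6.** *Let $|f|_3\le1$. For each $z\in\mathbb R^n$ there are numbers $\alpha,\beta$ with*
$$
|\partial_ig(z)-\alpha-\beta z_i|\le16z_i^2\qquad\text{for all }i.
$$

*Proof.* Relabel so that $|z_1|\le\dots\le|z_n|$, and let $z^{li}$ be $z$ with coordinates $l,i$ interchanged. By symmetry $\partial_ig(z)=\partial_1g(z^{1i})$. Taylor's formula gives
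$$
\big|\partial_ig(z)-\partial_1g(z)-(z_i-z_1)(\partial_1^2g-\partial_1\partial_ig)(z)\big|\le2(z_i-z_1)^2 .
$$
For $i\ge2$, the value $\partial_1\partial_ig(z)=\partial_1\partial_2g(z^{2i})$ is within $2|z_i-z_2|$ of $\partial_1\partial_2g(z)$. Take $\beta=(\partial_1^2g-\partial_1\partial_2g)(z)$ and $\alpha=\partial_1g(z)-\beta z_1$. ∎

For $z\ne0$ put
$$
\nu(t)=\#\{i:|z_i|>t\},\qquad L(z)=\int_0^\infty3t^2\sqrt{\nu(t)}\,dt,
$$
and let $L(0)=0$. The Cauchy–Schwarz inequality, and Minkowski's inequality applied to $|z_i|^3=\int3t^2\mathbf 1(|z_i|>t)dt$, give
$$
\frac{|z|^3}n\le\frac{p_4(z)}{|z|}\le\sqrt{p_6(z)}\le L(z). \tag{3.2}
$$

**Lemma 3.7.** *Let $z$ be centred, let $z_1^*,\dots,z_n^*$ be drawn with replacement from its coordinates, and let $\eta=\sqrt{n/(n-1)}$. Then*
$$
\Big|g(z)-Ef\Big(\eta\sum z_i^*y_i\Big)\Big|\le C|f|_3L(z).
$$

*Proof.* By scaling assume $|z|=1$ and $|f|_3\le1$, and write $L=L(z)$. The second expectation is $Eg(\eta z^*)$. The two random vectors have the same mean and covariance, so we may subtract from $f$ its quadratic Taylor polynomial at 0.

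*A moment bound.* We use an exchangeable pair as in [4]. For centred $b$, let $X$ be a coordinate of $W(b)$. Obtain $X'$ by interchanging the values of $\pi$ at two independent uniform indices. Then $E(X'-X\mid\pi)=-2X/n$ and, by (2.2), $E((X'-X)^2\mid\pi)\le2|b|^2/n$. Hence
$$
EX^4=\frac n4E(X'-X)(X'^3-X^3)\le\frac{3n}4E(X'-X)^2X^2\le\frac34|b|^4 .
$$
So $E|X|^3\le|b|^3$, and Hölder's inequality gives $|g(b)|\le|b|^3/6$. Likewise $\Phi(t)=g(tz)$ satisfies $|\Phi'''|\le1$, and it vanishes at 0 with its first two derivatives.

*The radius.* Put $T^2=\eta^2\sum(z_i^*-\bar z^*)^2$, with $T\ge0$. The formulas for the mean and variance of a sample variance give
$$
ET^2=1,\qquad\operatorname{Var}(T^2)=p_4(z)-\frac{n-3}{n(n-1)}\le2L .
$$
Since $E(1-T)=\frac12E(T-1)^2$, expansion about 1 yields
$$
|E\Phi(T)-\Phi(1)|\le\tfrac14E(T-1)^2+\tfrac12E\big[(T-1)^2\max(1,T)\big]\le2L .
$$
It remains to show that $E|g(\eta z^*)-g(Tz)|\le CL$.

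*The coupling.* As $g$ is symmetric, we may sort both $z$ and $z^*$ increasingly. Put
$$
d=z^*-z,\qquad u_i=|z_i|+|z_i^*|,\qquad D_r=\sum_iu_i^{r-1}|d_i|\quad(r=2,3).
$$
The $i$th term of $D_r$ is at most $C$ times the integral of $|t|^{r-1}$ over the interval between $z_i$ and $z_i^*$. For almost every $t$, the number of these intervals containing $t$ is $|\#\{z_i^*>t\}-\#\{z_i>t\}|$. This is the absolute value of a centred binomial variable with variance at most $\nu(|t|)$. By Minkowski's inequality,
$$
ED_3\le CL,\qquad (ED_2^2)^{1/2}\le C\int_0^\infty t\sqrt{\nu(t)}\,dt\le C\sqrt L . \tag{3.3}
$$
For the last step, split the integral at $\sqrt L$ and use $t^2\nu(t)\le1$ on the first part. The average $\bar d$ of the $d_i$ satisfies $E\bar d^2=n^{-2}\le L^2$.

*The event $D_2>1/4$.* Here we use $|g(\eta z^*)-g(Tz)|\le T^3/3$. Since $T^3\le(T^2-1)^2$ for $T\ge2$,
$$
E[T^3;D_2>1/4]\le8P(D_2>1/4)+\operatorname{Var}(T^2)\le CL .
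$$

*The event $D_2\le1/4$.* Now $|d|^2\le D_2\le1/4$. For $0\le t\le1$ put
$$
b(t)=z+t(d-\bar d\mathbf 1),\qquad e(t)=b(t)/|b(t)| .
$$
Then $\frac12\le|b|\le\frac32$ and $T\le3$. The function $g(Te(t))$ runs from $g(Tz)$ to $g(\eta z^*)$. The velocity
$$
\dot e=\frac{d-\bar d\mathbf 1-\langle d,e\rangle e}{|b|}
$$
is orthogonal to $\mathbf 1$ and to $e$. So the affine part in Lemma 3.6 drops out, and
$$
\Big|\frac d{dt}g(Te)\Big|\le16T^3\sum_ie_i^2|\dot e_i| .
$$
We have $|e_i|\le2(u_i+|\bar d|)$ and $|\langle d,e\rangle|\le4D_2$. Both $|\bar d|\sum|d_i|$ and $n\bar d^2$ are at most $|d|^2$, and $|u|\le5/2$. Therefore
$$
\sum_ie_i^2|\dot e_i|\le C\Big(D_3+|\bar d|+D_2\sum_iu_i^3\Big)\le C\Big(D_3+|\bar d|+D_2\sqrt{p_4(u)}\Big).
$$
Finally $Ep_4(u)\le16p_4(z)\le16L$. By (3.3) and the Cauchy–Schwarz inequality, the right side has expectation at most $CL$. ∎

*Proof of Theorem 3.4.* For centred $z$, apply Lemma 3.7 and then Lemma 3.5 with $U=\eta z_1^*$ and $U'=\eta|z|V/\sqrt n$. Here
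$$
n(EU^3-EU'^3)=\eta^3\Big(p_3(z)-\frac{|z|^3EV^3}{\sqrt n}\Big),\qquad 
n(EU^6+EU'^6)=\eta^6\Big(p_6(z)+\frac{|z|^6EV^6}{n^2}\Big).
$$
Using $\eta^3-1\le C/n$, $|p_3(z)|\le|z|^3$ and (3.2), we obtain
$$
|g(z)-\Gamma_V(|z|)|\le|f|_3\Big\{\frac\tau6\Big|p_3(z)-\frac{|z|^3EV^3}{\sqrt n}\Big|+C\sqrt{EV^6}\,L(z)\Big\}. \tag{3.4}
$$
Set $z=a$, so that $p_3(a)=\kappa_n/\sqrt n$. Since $\nu$ is integer valued, $E\sqrt\nu\le\min(E\nu,\sqrt{E\nu})$, which gives $EL(a)\le\ell_n/n$. Lemma 2.1 completes the proof. ∎

### 3.3. The exact order

Put
$$
\theta_n=E\Big[(w_1-2)^2\min\Big(1,\frac{w_1}{\sqrt n}\Big)\Big],\qquad 
\mathcal R_n=\theta_n+\frac{|c^2-1|}{\sqrt n}+\rho_n+\frac1n .
$$

**Theorem 3.8.** *For each $K\ge1$ there is $C_K<\infty$ with the following property. For all $n\ge2$ and all nonnegative exchangeable weights with sum $n$ and $1-n^{-1/2}\le c^2\le K$,*
$$
C_K^{-1}\,\mathcal R_n\le\Delta_n\le C_K\,\mathcal R_n .
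$$

**Remark.** The range of $c^2$ includes Efron's bootstrap ($c^2=1-1/n$), the Bayesian bootstrap ($c^2=(n-1)/(n+1)$) and half-sampling ($c^2=1$). The lower bound uses only $m=1$ and one fixed sample. So, up to a constant, functions of arbitrarily many statistics are no harder to approximate than functions of one.

In this subsection the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $K$. Put $A=\{s\le2c\}$, so that $P(A^c)\le\rho_n/c^2$. Write $G=\sum Z_i\delta_{x_i}$, where $Z_i=c(V_i-\bar V)/\sqrt{n-1}$ with $V$ normal.

If $\psi$ is the characteristic function of a variable $Y$ with $|Y|\le b$, put $F_\psi(z)=\prod_i\psi(z_i)$. Then
$$
|EF_\psi(a)-EF_\psi(Z)|\le2\max(1,2b)^3\,\Delta_n . \tag{3.5}
$$
To see this, take $x_i=10i$ and independent copies $Y_i$ of $Y$. Given these, choose an admissible $\phi$ with $\phi(x_i)=Y_i/(2b)$. Use the test functions $\cos(2bu)$ and $\sin(2bu)$, and average over the $Y_i$. Since $F_\psi F_{\psi'}=F_{\psi\psi'}$, a bound by a constant times $\Delta_n$ holds for every fixed polynomial in such functions.

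We shall often take $\psi(x)=(3+\cos x)/4$, for which $Y$ has variance $1/4$. The even function $\omega(x)=\log\psi(x)+x^2/8$ satisfies
$$
\omega''(x)=\frac{(1-\cos x)(5-\cos x)}{4(3+\cos x)^2}\ge0,\qquad \omega(x)=\frac{x^4}{384}+O(x^6). \tag{3.6}
$$
In particular $\omega(x)>0$ for $x\neq0$.

**Proposition 3.9.** *For weights of either sign with $1/K\le c^2\le K$,*
$$
\rho_n+E[p_4(a);A]+\big|E[p_3(a);A]\big|\lesssim\Delta_n+\frac1n .
$$

*Proof.* Below, $\epsilon$ denotes positive constants depending only on $K$. By (3.6),
$$
F_\psi(a)\ge e^{-s^2/8}\Big(1+\sum\omega(a_i)\Big)\ge e^{-s^2/8}+\epsilon\,p_4(a)\mathbf 1_A .
$$
The variable $u=(s^2-c^2)/8$ has mean zero, and
$$
e^{-u}-1+u\ge\tfrac13\min(u^2,|u|)\ge\epsilon(s-c)^2 .
$$
Hence $EF_\psi(a)\ge e^{-c^2/8}+\epsilon\rho_n+\epsilon E[p_4(a);A]$.

Let $\hat\sigma^2$ be the sample variance of $Y_1,\dots,Y_n$. It has mean $1/4$ and variance $O(1/n)$, so
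$$
EF_\psi(Z)=E\exp(-c^2\hat\sigma^2/2)=e^{-c^2/8}+O(1/n).
$$
Now (3.5) bounds the first two terms of the proposition.

For the third, let $\psi_1$ be the characteristic function of a variable equal to $2t$ or $-t$ with probabilities $\frac13$ and $\frac23$. Choose $t=t(K)>0$ so small that
$$
\log\psi_1(x)=-t^2x^2-\mathrm it^3x^3/3+O(x^4)\qquad\text{for }|x|\le2\sqrt K .
$$
On $A$, using $p_3(a)^2\le s^2p_4(a)$,
$$
\operatorname{Im}F_{\psi_1}(a)=-\tfrac13t^3e^{-t^2s^2}p_3(a)+O(p_4(a))
=-\tfrac13t^3e^{-t^2c^2}p_3(a)+O\big(p_4(a)+(s-c)^2\big).
$$
By symmetry $EF_{\psi_1}(Z)$ is real. Apply (3.5), together with $|F_{\psi_1}|\le1$, $P(A^c)\lesssim\rho_n$ and the bounds just proved. ∎

*Proof of Theorem 3.8.* Note that $c>1/2$. Put $\Theta=n^{-3/2}\sum w_i(w_i-2)^2\ge0$. Expanding the cubic gives
$$
p_3(a)=\Theta+\frac{s^2-1}{\sqrt n}.
$$
On $A$ we have $w_i/\sqrt n\le1+2\sqrt K$. Off $A$ we have $n^{-1}\sum(w_i-2)^2=s^2+1\lesssim(s-c)^2$. Therefore
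$$
E[\Theta;A]\lesssim\theta_n\lesssim E[\Theta;A]+\rho_n .
$$
On $A$ also $|s^2-c^2|/\sqrt n\lesssim(s-c)^2+1/n$. By hypothesis, $c^2-1$ is within $2/\sqrt n$ of $|c^2-1|$. So on $A$,
$$
p_3(a)=\Theta+\frac{|c^2-1|}{\sqrt n}+O\Big((s-c)^2+\frac1n\Big).
$$
It follows that
$$
E[|p_3(a)|;A]\lesssim\mathcal R_n\lesssim\big|E[p_3(a);A]\big|+\rho_n+\frac1n . \tag{3.7}
$$

*Upper bound.* In $L(a)$ use $\sqrt\nu\le\sqrt n$ for $t\le2/\sqrt n$, and $\sqrt\nu\le\nu$ for larger $t$. The weights are nonnegative, so only those with $w_i>3$ contribute to the second part. For these, $(w_i-1)^3\le4w_i(w_i-2)^2$. Thus
$$
L(a)\le\frac8n+4\Theta .
$$
Use (3.4) with normal $V$ on $A$, and the first part of Lemma 2.1 off $A$. With the second part of that lemma,
$$
\Delta_n\lesssim E\big[|p_3(a)|+\Theta;A\big]+\frac1n+E[s^2;A^c]+\rho_n\lesssim\mathcal R_n .
$$

*Lower bound.* Proposition 3.9 and (3.7) give $\mathcal R_n\lesssim\Delta_n+1/n$. It remains to prove $\Delta_n\gtrsim1/n$. Suppose instead that $n\Delta_n\to0$ along some sequence of admissible sample sizes and weights.

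First, $n\to\infty$ along this sequence. Indeed, take $\phi(x_1)=1/2$, $\phi(x_i)=0$ for $i>1$, and a nonnegative bump function $f$ supported in $(-2,-1)$. Then $H(\xi_n)=0$. For bounded $n$, the expectation $EH(G)=Ef(Z_1/2)$ is bounded away from zero.

Since $\mathcal R_n=O(1/n)$, we also have $c\to1$, $\rho_n=O(1/n)$ and $\theta_n=O(1/n)$.

Put $\tilde\psi(x)=\psi(x/2)^4$ and $\Omega=\log(\psi/\tilde\psi)$. The function $\Omega$ is bounded and, by (3.6), $\Omega(x)=x^4/512+O(x^6)$. Define
$$
\Lambda(z)=F_\psi(z)-F_{\tilde\psi}(z)=F_\psi(z)\Big(1-e^{-\sum\Omega(z_i)}\Big).
$$
Both products lie in $(0,1]$, and $F_\psi(z)\ge e^{-|z|^2/8}$. In particular
$$
|\Lambda(z)|\le\min\Big(1,\Big|\sum\Omega(z_i)\Big|\Big)\le Cp_4(z). \tag{3.8}
$$

We next exclude large weights, by showing that for each $\delta>0$
$$
P\big(\max|a_i|>\delta\big)=o(1/n). \tag{3.9}
$$
Choose $x_0>0$ with $\Omega(x)\ge x^4/1000$ on $[-x_0,x_0]$. Fix $b>2\sqrt K$ and put $t=x_0/b$. On the event $\{s\le b,\ \max|a_i|>\delta\}$, the value $\Lambda(ta)$ exceeds a positive constant depending only on $b$ and $\delta$. By (3.5) and (3.8), with constants now depending on $b$,
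$$
E\Lambda(ta)^2\le E\Lambda(tZ)^2+O(\Delta_n)=O(n^{-2})+o(1/n).
$$
So this event has probability $o(1/n)$. Also $nP(s>b)\le4n\rho_n/b^2$, and letting $b\to\infty$ proves (3.9).

Now let $\delta<1/2$ and $n>\delta^{-2}$. If $\max|a_i|\le\delta$, then every $w_i/\sqrt n$ is at most $2\delta$. The identity $(w-1)^4=2(w-1)^2-1+w^2(w-2)^2$ then gives
$$
E\big[p_4(a);\max|a_i|\le\delta\big]\le\frac{2c^2}n+2\delta\theta_n .
$$
By (3.8) and (3.9),
$$
512\,nE\Lambda(a)\le(1+C\delta^2)(2c^2+2\delta n\theta_n)+o(1).
$$
Letting $\delta\to0$ shows that $\limsup512\,nE\Lambda(a)\le2$.

For the Gaussian vector, the law of large numbers gives $|Z|\to1$, $np_4(Z)\to3$ and $np_6(Z)\to0$ in probability. By (3.8), $n\Lambda(Z)$ is bounded in $L^2$. Hence
$$
512\,nE\Lambda(Z)\to3e^{-1/8}>2 .
$$
This contradicts $|E\Lambda(a)-E\Lambda(Z)|=O(\Delta_n)=o(1/n)$. ∎

**Remark.** We do not have a formula free of moment conditions for signed weights or for smaller $c$. Suppose, however, that $1/K\le c^2\le K$, $E|w_1-1|^7\le K$ and $\operatorname{Var}\kappa_n\le K/n$. Then $|E[\kappa_n;A^c]|\lesssim\rho_n+n^{-1/2}$, so Theorem 3.4 and Proposition 3.9 give
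$$
\Delta_n+\frac1n\asymp\frac{|E(w_1-1)^3|}{\sqrt n}+\rho_n+\frac1n .
$$

## 4. Dependency graphs

In the neighbourhood bootstrap of [13], each index $i$ has a neighbourhood $S_i$ of size $\gamma$, and $j\in S_i$ if and only if $i\in S_j$. Let $M\le n$ be such that $q=M/\gamma$ is an integer. Draw $q$ indices uniformly with replacement, obtaining counts $k_1,\dots,k_n$, and put
$$
\xi_n^{dep}=\sqrt n\Big(\frac1q\sum_ik_i\mu_i-P_n\Big),\qquad \mu_i=\frac1\gamma\sum_{j\in S_i}\delta_{x_j}.
$$
Let $G^{dep}$ be the centred Gaussian measure with the same covariance given the sample, which is (6.34) of [13].

**Proposition 4.1.** *For every $H$ of the form (2.1),*
$$
|EH(\xi_n^{dep})-EH(G^{dep})|\le5\,|f|_2\,\gamma^{3/2}\frac n{M^{3/2}} .
$$

**Remark.** In place of $5\gamma^{3/2}$, Proposition 6.7 of [13] has $7\gamma^2\sqrt{n/M}+\frac12+11\sqrt\gamma+4\gamma$, and it requires three derivatives. For $\gamma=1$, the $M$-out-of-$n$ bootstrap, our bound tends to zero when $M/n^{2/3}\to\infty$. Proposition 6.5 of [13] needs $M/n^{6/7}\to\infty$, and its Proposition 6.7 needs $M/n^{3/4}\to\infty$. As in [13], whether $G^{dep}$ reproduces the sampling covariance is a separate question that depends on the graph.

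*Proof.* Each index lies in exactly $\gamma$ neighbourhoods, so $P_n=n^{-1}\sum\mu_i$. Hence $\xi_n^{dep}=n^{-1/2}\sum(w_i-1)\mu_i$ with the exchangeable weights $w_i=nk_i/q$. The numbers $y_{ij}=\langle\mu_i-P_n,\phi_j\rangle$ satisfy (2.2), so the proof of Theorem 3.3 applies unchanged.

Binomial moments give $c^2=(n-1)/q$ and $E(w_1-1)^4\le4(n/q)^3$. Moreover $s^2=nq^{-2}(q+2X)-1$, where $X$ counts the pairs of draws that coincide. These coincidences are pairwise independent, each with probability $1/n$. Thus $\lambda_n^2\le2(n-1)/q^2$ and $\rho_n\le2/q$. The bound of Theorem 3.3 is therefore at most $|f|_2(4nq^{-3/2}+q^{-1})\le5|f|_2\,nq^{-3/2}$. ∎

## 5. Applications to particular weights

**Example 5.1 (Half-sampling).** Let $n$ be even. Give weight 2 to a uniformly chosen half of the sample and weight 0 to the rest. Then $s=c=1$ and $\theta_n=0$, so
$$
\Delta_n\asymp\frac1n ,
$$
whereas (1.1) gives $12/\sqrt n$. No weights covered by Theorem 3.8 have a smaller order.

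**Example 5.2 (A subsample of random size).** Let $0\le\delta\le1/2$, and let $M$ take the integer values $n(1\pm\delta)/2$ with equal probabilities. Give weight $n/M$ to a uniformly chosen subset of size $M$. Then $s^2=n/M-1$ and $c^2=(1+\delta^2)/(1-\delta^2)$. Also $\rho_n\asymp\lambda_n^2\asymp\delta^2$ and $\theta_n=O(\delta^2/\sqrt n)$. Hence $\Delta_n\asymp\delta^2+1/n$, which is the square of the order given by (1.1).

**Example 5.3 (Multinomial weights).** For Efron's bootstrap $\rho_n\le2/n$, and
$$
P(w_1=1)\le\sqrt n\,\theta_n\le Ew_1(w_1-2)^2 .
$$
So $\Delta_n\asymp n^{-1/2}$, and the rate in Theorem 3.3 cannot be improved in general.

This error comes entirely from skewness. We have $\ell_n=O(1)$ and $E\kappa_n=1+O(1/n)$. Moving one draw from cell $i$ to cell $j$ changes $n\kappa_n$ by $O(1+w_i^2+w_j^2)$, so the Efron–Stein inequality gives $\operatorname{Var}\kappa_n=O(1/n)$. Also $E|s^3-1|\le E[|s^2-1|(1+s)]=O(n^{-1/2})$.

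Take a bounded $V$ with $EV^3=1$, as in the wild bootstrap of Mammen [15]. Theorem 3.4 then gives
$$
\sup_{x_1,\dots,x_n}\ \sup_{H\in\mathcal F}|EH(\xi_n)-EH(\zeta_V)|=O(1/n).
$$
Thus the two bootstraps agree to second order, uniformly in the sample and in the number of statistics.

**Example 5.4 (A criterion for convergence).** For any sequence of weights covered by Theorem 3.8, $\Delta_n\to0$ if and only if $\rho_n\to0$ and $\theta_n\to0$. The latter is equivalent to the Lindeberg condition $E[w_1^2;w_1>\epsilon\sqrt n]\to0$ for every $\epsilon>0$.

## References

[1] Barbe, P. and Bertail, P. (1995). *The Weighted Bootstrap.* Lecture Notes in Statistics 98. Springer.

[2] Cacoullos, T., Papathanasiou, V. and Utev, S. A. (1994). Variational inequalities with examples and an application to the central limit theorem. *Ann. Probab.* 22: 1607–1618.

[3] Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34: 2061–2076.

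[4] Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138: 305–321.

[5] Chatterjee, S. and Meckes, E. (2008). Multivariate normal approximation using exchangeable pairs. *ALEA* 4: 257–283.

[6] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[7] del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* 27: 1009–1071.

[8] Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Math.* 256: 241–258.

[9] Gaunt, R. E. (2016). Rates of convergence in normal approximation under moment conditions via new bounds on solutions of the Stein equation. *J. Theoret. Probab.* 29: 231–247.

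[10] Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7: 935–952.

[11] Hall, P. and Barbour, A. D. (1984). Reversing the Berry–Esseen inequality. *Proc. Amer. Math. Soc.* 90: 107–110.

[12] Hall, P. and Mammen, E. (1994). On general resampling algorithms and their performance in distribution estimation. *Ann. Statist.* 22: 2011–2030.

[13] Holmes, S. and Reinert, G. (2004). Stein's method for the bootstrap. In *Stein's Method: Expository Lectures and Applications*, IMS Lecture Notes–Monograph Series 46: 93–132.

[14] Ling, Z. (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

[15] Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* 21: 255–285.

[16] Præstgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* 21: 2053–2086.

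[17] Reinert, G. and Röllin, A. (2009). Multivariate normal approximation with Stein's method of exchangeable pairs under a general linearity condition. *Ann. Probab.* 37: 2150–2173.

[18] Röllin, A. (2013). Stein's method in high dimensions with applications. *Ann. Inst. Henri Poincaré Probab. Stat.* 49: 529–549.

[19] Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.

[20] Zhilova, M. (2026). Sharp Berry–Esseen inequalities over ellipsoids. arXiv:2612.00195.
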